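# A short convergence proof for the inexact-restoration method in bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem for the bilevel inexact-restoration algorithm of Andreani, Castro, Chela, Friedlander and Santos. We assume that the iterates lie in a compact convex set, that the Cauchy step is found by Armijo backtracking, and that restoration reduces the lower-level KKT residual by a fixed factor with a step bounded by a multiple of that residual. Then the residuals are summable, the whole sequence of tangent directions tends to zero, and every limit point satisfies the weak approximate gradient projection (AGP) condition. The Lipschitz hypotheses of the original theorem are not needed. Limit points are feasible for the bilevel problem, and are strong AGP points, if lower-level KKT points are global minimizers, or if global minimizers are computed and the lower-level optimal value is upper semicontinuous.

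**Keywords** Bilevel programming · Inexact restoration · Trust regions · Global convergence

## 1 Introduction

We consider the bilevel programming problem

$$
\begin{aligned}
&\underset{x,y}{\text{Minimize}}\quad F(x,y)\\
&\text{s.t.}\quad x\in X,\qquad y\in\arg\min_{y'}\{f(x,y')\mid h(x,y')=0,\ y'\ge0\},
\end{aligned}\tag{1}
$$

where $X\subset\mathbb R^n$ is a bounded box, $F:\mathbb R^{n+m}\to\mathbb R$ is continuously differentiable, and $f:\mathbb R^{n+m}\to\mathbb R$ and $h:\mathbb R^{n+m}\to\mathbb R^p$ are twice continuously differentiable. For background see [8].

Andreani, Castro, Chela, Friedlander and Santos [1] proposed an inexact-restoration algorithm for (1) whose restoration phase works directly on the lower-level problem. It has since been applied to traffic planning [14]. Their main result, Theorem 4.3 of [1], concerns the feasibility of limit points and the AGP optimality condition of [13]. For its proof they refer to the arguments of [11, 12].

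We prove this theorem from first principles. The key observation is that, at every trial point, accepted or not, the predicted reduction of the merit function is at least a fixed multiple of the decrease of the Lagrangian on the tangent set. The infeasibility then drops out of the analysis of the trust region, and a single telescoping sum gives both feasibility and optimality.

The theorem as printed in [1] has to be made precise in three places. In each case the most permissive reading is false, as Sect. 5 shows.

- The minimization phase in [1] refers to "some" step length along the Cauchy direction. This length cannot be arbitrary, and we compute it by Armijo backtracking, as in [11, 12].
- The bound on the restoration step (A6 below) is assumed at the start of Sect. 4.2 of [1] but is not repeated in the theorem. We keep it.
- The assertions about bilevel feasibility suppose that a global lower-level solution is found for all $x\in X$. If this is required of the restoration procedure at every point, they hold as stated. If it is required only at the iterates, a semicontinuity condition must be added. We prove both versions.

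With these conventions we obtain all eight assertions of the theorem. We also dispense with its Lipschitz hypotheses, and show that the tangent directions tend to zero along the whole sequence.

Section 2 discusses earlier proofs, and Sect. 3 describes the algorithm. Section 4 contains the convergence proof, followed by a short proof of the error bound used in [1] to justify A6. The examples are in Sect. 5 and the conclusions in Sect. 6.

## 2 Inexact-restoration methods

An inexact-restoration iteration first moves to a more feasible point. It then decreases the objective function, or a Lagrangian, on a linearization of the constraints at that point. A merit function, with an adjustable penalty parameter, decides whether the result is accepted.

The algorithm studied here descends from the trust-region methods of Martínez and Pilotta [12] and Martínez [11]. Their optimality proofs are by contradiction. They suppose that the tangent directions stay away from zero, and then compare the infeasibility, the radius and the penalty parameter along the sequence. The outcome is one subsequence of directions that tends to zero.

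Fischer and Friedlander [10] obtained a simpler theory by changing the algorithm, replacing the trust region by a line search. They bound the penalty parameter from below, sum the infeasibilities, and use a second summation for optimality. Their approach was extended to the sharp Lagrangian in [5]. Later variants, with complexity bounds or stronger optimality conditions, are analyzed in [2, 4, 6]. These works modify the minimization phase or the acceptance test, so their theorems are not statements about the algorithm of [1]. An acceptance test like that of [1] is used in [3], but for a discrete infeasibility measure that vanishes after finitely many iterations.

Several of our ingredients come from this literature. The telescoping of the merit function goes back to [12]. The lower bound on the penalty parameter and the summability of the infeasibilities are ideas of [10]; see also [5]. The lower bound on the radius is the classical trust-region argument [7]. What we add is the inequality of Lemma 4.2, which we have not seen used for this algorithm. It lets the classical argument run with no case distinction on the infeasibility and no second summation.

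## 3 Description of the algorithm

Write $s=(x,y,\mu,\gamma)$, where $\mu\in\mathbb R^p$ and $\gamma\in\mathbb R^m$ are the lower-level multipliers, and regard $F$ as a function of $s$. Define

$$
C(s)=\begin{pmatrix}\nabla_yf(x,y)+\nabla_yh(x,y)\mu-\gamma\\ h(x,y)\\ (\gamma_jy_j)_{j=1}^m\end{pmatrix},
\qquad L(s,\lambda)=F(s)+C(s)^T\lambda .
$$

The iterates belong to $S=X\times Y\times\Delta$, where $Y\subset\mathbb R^m_+$ and $\Delta\subset\mathbb R^p\times\mathbb R^m_+$. Thus the sign constraints are included in $S$. We label the assumptions as in [1].

**A1.** $S$ is compact and convex.

Replacing the lower-level problem by its KKT conditions gives

$$
\text{Minimize}\ F(s)\quad\text{s.t.}\quad C(s)=0,\ s\in S. \tag{2}
$$

For $z\in S$ let $\pi(z)=\{w\in S\mid C'(z)(w-z)=0\}$, let $P_z$ be the orthogonal projection onto $\pi(z)$, and fix $\eta>0$. The tangent direction is

$$
d_{tan}(z)=P_z[z-\eta\nabla_sL(z,\lambda)]-z. \tag{3}
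$$

It does not depend on $\lambda$, because $C'(z)^T\lambda$ is orthogonal to $\pi(z)-z$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for any norm scaled so that $\|\cdot\|_\infty\le\|\cdot\|$. The remaining data are positive numbers $M,\delta_{min},\tau_1,\tau_2$, an initial penalty parameter $\theta_{-1}\in(0,1)$, a summable positive sequence $\{\omega_k\}$, and starting points $s^0\in S$ and $\lambda^0$. Enlarging $M$ if necessary, we suppose $|\lambda^0|\le M$.

**Algorithm 3.1** Iteration $k$ consists of the following steps.

*Step 1. Penalty parameter.* Set $\theta_{k,-1}=\min\{1,\ \omega_k+\min\{\theta_{-1},\dots,\theta_{k-1}\}\}$.

*Step 2. Restoration.* Solve the lower-level problem at $x^k$ approximately, obtaining $z^k=(x^k,\bar y^k,\bar\mu^k,\bar\gamma^k)\in S$.

*Step 3. Direction.* Set $d^k=d_{tan}(z^k)$. Stop if $z^k=s^k$ and $d^k=0$. Otherwise set $i=0$ and choose $\delta_{k,0}\ge\delta_{min}$.

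In Steps 4–7, which make up one *trial*, we write $s,z,d,\lambda,\delta$ for $s^k,z^k,d^k,\lambda^k,\delta_{k,i}$. We also put $g=\nabla_sL(z,\lambda)$ and $a=|C(s)|-|C(z)|$.

*Step 4. Trial point.* If $d=0$, set $v=z$. Otherwise start from $t=\min\{1,\delta/\|d\|\}$ and replace $t$ by a number in $[0.1t,0.9t]$ until

$$
L(z+td,\lambda)\le L(z,\lambda)+0.1\,t\,g^Td. \tag{4}
$$

Then choose $v\in\pi(z)$ with $\|v-z\|_\infty\le\delta$ and

$$
L(v,\lambda)\le\max\{L(z+td,\lambda),\ L(z,\lambda)-\tau_1\delta,\ L(z,\lambda)-\tau_2\}. \tag{5}
$$

*Step 5. Trial multipliers.* If $d=0$, set $\lambda^+=\lambda$. Otherwise choose $\lambda^+$ with $|\lambda^+|\le M$.

*Step 6. Predicted reduction.* Define

$$
Pred(\theta)=\theta\,[L(s,\lambda)-L(v,\lambda)-C(z)^T(\lambda^+-\lambda)]+(1-\theta)a. \tag{6}
$$

Let $\theta_{k,i}$ be the largest $\theta\in[0,\theta_{k,i-1}]$ such that

$$
Pred(\theta)\ge a/2, \tag{7}
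$$

and put $Pred=Pred(\theta_{k,i})$.

*Step 7. Acceptance.* Define

$$
Ared=\theta_{k,i}[L(s,\lambda)-L(v,\lambda^+)]+(1-\theta_{k,i})[|C(s)|-|C(v)|].
$$

If $Ared\ge0.1\,Pred$, end the iteration with $s^{k+1}=v$, $\lambda^{k+1}=\lambda^+$, $\theta_k=\theta_{k,i}$ and $Ared_k=Ared$. Otherwise choose $\delta_{k,i+1}\in[0.1\delta,0.9\delta]$, increase $i$ by one and return to Step 4.

Any rule for $t$ that gives a value $L(z+td,\lambda)$ no larger than the backtracking value is also covered, since it only makes (5) stricter. Exact minimization on the segment is one such rule.

### 3.1 Well-definiteness of the algorithm

The restoration phase is subject to the following condition.

**A5.** There is $r\in[0,1)$ such that $|C(z^k)|\le r|C(s^k)|$ for all $k$. If $C(s^k)=0$, then $z^k=s^k$.

Thus $a\ge(1-r)|C(s)|\ge0$, and $\theta=0$ satisfies (7). So Step 6 can be carried out.

The variational inequality for the projection in (3), tested at $z\in\pi(z)$, reads $(\eta g+d)^Td\le0$. Hence there is a constant $\alpha>0$ such that

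$$
-g^Td\ge|d|^2/\eta\ge\alpha\|d\|^2. \tag{8}
$$

The backtracking therefore stops, and $v=z+td$ is an admissible choice in Step 4. By (4) and (5), the *tangent decrease*

$$
D=L(z,\lambda)-L(v,\lambda)
$$

is nonnegative in every trial.

Finally, with $\theta=\theta_{k,i}$,

$$
Pred-Ared=\theta\,[C(v)-C(z)]^T(\lambda^+-\lambda)+(1-\theta)[|C(v)|-|C(z)|],
$$

and so

$$
|Pred-Ared|\le(2M+1)\,|C(v)-C(z)|. \tag{9}
$$

If $d=0$, the first trial is therefore accepted. If $a>0$, some trial is accepted, because the right side of (9) tends to zero with $\delta$ while $Pred\ge a/2$. The remaining case is settled, under A6, by Lemma 4.3.

## 4 Convergence results

### 4.1 Feasibility

**Theorem 4.1** *Assume A1 and A5. If Algorithm 3.1 generates an infinite sequence, then $\sum_kAred_k<\infty$ and $\sum_k|C(s^k)|<\infty$.*

*Proof* Choose $B$ so large that $G_k=L(s^k,\lambda^k)-|C(s^k)|+B$ lies in $[0,2B]$ for all $k$, and put $V_k=|C(s^k)|+\theta_{k-1}G_k\ge0$. Steps 1 and 6 give $\theta_k\le\theta_{k-1}+\omega_k$. Hence

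$$
Ared_k=V_k-V_{k+1}+(\theta_k-\theta_{k-1})G_k\le V_k-V_{k+1}+2B\omega_k .
$$

On the other hand, Step 7, (7) and A5 give $Ared_k\ge0.05(1-r)|C(s^k)|\ge0$. Summing over $k$ proves both claims. □

### 4.2 Optimality

We now add the bound on the restoration step.

**A6.** There is $\beta>0$ such that $\|z^k-s^k\|\le\beta|C(s^k)|$ for all $k$.

**Lemma 4.2** *Assume A1, A5 and A6. There is $c>0$ such that $Pred\ge cD$ in every trial of every iteration.*

*Proof* The continuously differentiable functions $L(\cdot,\lambda)$, $|\lambda|\le M$, have a common Lipschitz constant on $S$. Also $|C(z)|\le|C(s)|\le a/(1-r)$. By A6 there is thus a constant $K\ge1$ such that

$$
a+L(z,\lambda)-L(s,\lambda)+C(z)^T(\lambda^+-\lambda)\le Ka .
$$

Substituting in (6), we get

$$
Pred(\theta)\ge\theta D+(1-K\theta)\,a\qquad(0\le\theta\le1). \tag{10}
$$

So every $\theta\le1/(2K)$ satisfies (7). By induction, Steps 1 and 6 never take the penalty parameter below $\theta_*=\min\{\theta_{-1},1/(2K)\}$. Now use (10) at $\theta=\theta_{k,i}$, together with $a\le2\,Pred$:

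$$
\theta_*D\le Pred+Ka\le(1+2K)\,Pred. \qquad\square
$$

**Lemma 4.3** *Assume A1, A5 and A6. For each $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that every iteration with $\|d^k\|\ge\varepsilon$ ends after finitely many trials, with $Ared_k\ge c_\varepsilon$.*

*Proof* Put $\kappa=c\min\{0.01\alpha,\tau_1,\tau_2\}$ and $\sigma=0.9\min\{\alpha,\kappa/(2M+1)\}$. By uniform continuity of the derivatives there is $\rho\in(0,\min\{\varepsilon,\delta_{min}\}]$ such that

$$
|L(w,\lambda)-L(z,\lambda)-\nabla_sL(z,\lambda)^T(w-z)|+|C(w)-C(z)-C'(z)(w-z)|\le\sigma\varepsilon\|w-z\|_\infty \tag{11}
$$

whenever $z,w\in S$, $|\lambda|\le M$ and $\|w-z\|_\infty\le\rho$. We show that neither the line search nor the trust region has to go below the scale $\rho$.

*The line search.* By (8), $-g^Td\ge\alpha\varepsilon\|d\|$. If $t\|d\|\le\rho$, the right side of (11) at $w=z+td$ is at most $-0.9\,t\,g^Td$, so (4) holds. The backtracking therefore ends with

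$$
t\|d\|\ge\min\{\|d\|,\delta,0.1\rho\}\ge0.1\min\{\delta,\rho\},
$$

and (4) gives $L(z,\lambda)-L(z+td,\lambda)\ge0.01\alpha\varepsilon\min\{\delta,\rho\}$. Since $\varepsilon,\rho\le1$, it follows from (5) and Lemma 4.2 that every trial satisfies

$$
Pred\ge cD\ge\kappa\varepsilon\min\{\delta,\rho\}. \tag{12}
$$

*The trust region.* Suppose $\delta\le\rho$. Since $C'(z)(v-z)=0$, inequalities (9), (11) and (12) give

$$
Pred-Ared\le(2M+1)\sigma\varepsilon\delta\le0.9\,\kappa\varepsilon\delta\le0.9\,Pred,
$$

so the trial is accepted. The first radius is at least $\rho$, and each rejection multiplies the radius by a factor in $[0.1,0.9]$. Hence the iteration ends, with $\delta\ge0.1\rho$. By (12), $Ared_k\ge0.01\kappa\varepsilon\rho$, and we take this number as $c_\varepsilon$. □

Following [1], a feasible point $s^*$ of (2) is a *weak AGP point* if $d_{tan}(w^j)\to0$ for some sequence $w^j\to s^*$ in $S$. It is a *strong AGP point* if, in addition, $(x^*,y^*)$ is feasible for (1). If the algorithm stops at Step 3, then A5 forces $C(s^k)=0$, so $s^k$ is a weak AGP point.

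Let $\varphi(x)$ be the optimal value of the lower-level problem. For feasibility in (1) we use either of two conditions.

**G1.** Whenever $(x,y,\mu,\gamma)\in S$ is a zero of $C$, the point $y$ is a global lower-level minimizer at $x$.

**G2.** Each $\bar y^k$ is a global lower-level minimizer at $x^k$, and $\varphi$ is upper semicontinuous on $X$.

Condition G1 holds if the restoration procedure obeys A5 and returns a global minimizer from every point of $S$, because such a procedure does not move a zero of $C$. It also holds if $f(x,\cdot)$ is convex and $h(x,\cdot)$ is affine.

The semicontinuity in G2 holds if $h$ does not depend on $x$. It also holds if, for each $x$, the active constraint gradients are linearly independent at some global minimizer. In that case the implicit function theorem gives feasible points near this minimizer for all nearby $x$.

**Theorem 4.4** *Assume A1, A5 and A6, and let Algorithm 3.1 generate an infinite sequence. Then:*

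1. *$C(s^k)\to0$, $z^k-s^k\to0$ and $d^k\to0$.*
2. *The sequence $\{s^k\}$ has a limit point. Every limit point is feasible for (2), is the limit of $\{z^k\}$ along the same indices, and is a weak AGP point.*
3. *If G1 or G2 holds, every limit point is feasible for (1) and is a strong AGP point.*

*Proof* Theorem 4.1 gives $C(s^k)\to0$, and A6 then gives $z^k-s^k\to0$. Theorem 4.1 also gives $Ared_k\to0$. By Lemma 4.3, for each $\varepsilon\in(0,1]$ only finitely many iterations have $\|d^k\|\ge\varepsilon$. This proves part 1.

Limit points exist by A1. If $s^k\to s^*$ along a subsequence, then $s^*\in S$ and $C(s^*)=0$. Along the same subsequence $z^k\to s^*$ and $d_{tan}(z^k)\to0$. This proves part 2.

Under G1, part 3 is immediate. Under G2, the point $y^*$ is feasible for the lower-level problem at $x^*$, and along the subsequence

$$
f(x^*,y^*)=\lim f(x^k,\bar y^k)=\lim\varphi(x^k)\le\varphi(x^*). \qquad\square
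$$

Parts 1 and 2 contain items 1, 2 and 4–7 of [1, Theorem 4.3], and part 3 gives items 3 and 8. Parts 1 and 2 use only that $F$ and $C$ are continuously differentiable on $S$. They remain valid if upper-level equations, or complementarity conditions for upper bounds, are appended to $C$, provided A5 and A6 hold for the enlarged residual.

*Remark 4.5* Assumptions A2 and A3 of [1] say that $\nabla F$, $\nabla^2f$ and $\nabla^2h$ are Lipschitz continuous. If we add them, the left side of (11) is at most $N\|w-z\|_\infty^2$ for a constant $N>0$. We may then take $\rho=\varepsilon\min\{1,\delta_{min},\sigma/N\}$, so $c_\varepsilon$ is a fixed multiple of $\varepsilon^2$. By Theorem 4.1, only $O(\varepsilon^{-2})$ iterations have $\|d^k\|\ge\varepsilon$.

### 4.3 Sufficient conditions for the assumptions

The other convergence-related result of [1], its Theorem 4.8, derives A6 from conditions on the lower-level problem. It is not needed above, but it too has a short proof.

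Write $\xi=(y,\mu,\gamma)$. As in that theorem, suppose that for each $x\in X$ the function $C(x,\cdot)$ has exactly one zero $\xi(x)$ in $Y\times\Delta$. Suppose also that the following hold at $(x,\xi(x))$, where $J=\{j\mid y_j=0\}$.

**A7.** The columns of $\nabla_yh$ and the coordinate vectors with indices in $J$ are linearly independent.

**A8.** The matrix $W=\nabla_y^2f+\sum_i\mu_i\nabla_y^2h_i$ is positive definite on $\{u\mid\nabla_yh^Tu=0,\ u_j=0\text{ for }j\in J\}$.

**A9.** $y_j+\gamma_j>0$ for all $j$.

**Theorem 4.6** *Assume A1, A7–A9 and the uniqueness of $\xi(x)$. There is $\beta_0>0$ such that*

$$
|\xi-\xi(x)|\le\beta_0|C(x,\xi)|\qquad\text{for all }(x,\xi)\in S. \tag{13}
$$

*Consequently, for each $r\in[0,1)$ and $s=(x,\xi)\in S$ there is $z=(x,\bar\xi)\in S$ with $|C(z)|\le r|C(s)|$, and every such $z$ satisfies $|z-s|\le2\beta_0|C(s)|$. In particular, A5 implies A6.*

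*Proof* If (13) fails, there are points $(x^l,\xi^l)\in S$ with $\xi^l\ne\xi(x^l)$ and

$$
|C(x^l,\xi^l)|\,/\,|\xi^l-\xi(x^l)|\to0 .
$$

Pass to a subsequence along which $x^l\to x$, both $\xi^l$ and $\xi(x^l)$ converge, and $(\xi^l-\xi(x^l))/|\xi^l-\xi(x^l)|$ tends to a unit vector $(u,q,w)$. The limits of $\xi^l$ and $\xi(x^l)$ are zeros of $C(x,\cdot)$, so both equal $\xi(x)$. By the integral mean value formula, $C'_\xi(x,\xi(x))$ annihilates $(u,q,w)$:

$$
Wu+\nabla_yh\,q-w=0,\qquad \nabla_yh^Tu=0,\qquad \gamma_ju_j+y_jw_j=0\quad(j=1,\dots,m).
$$

By complementarity and A9, $u_j=0$ for $j\in J$ and $w_j=0$ for $j\notin J$. Multiplying the first equation by $u^T$ gives $u^TWu=0$, so $u=0$ by A8. Then A7 gives $q=0$ and $w=0$, a contradiction.

For the remaining claims, the choice $\bar\xi=\xi(x)$ shows that $z$ exists. For any such $z$, (13) gives $|z-s|\le\beta_0(|C(z)|+|C(s)|)\le2\beta_0|C(s)|$. □

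The nonsingularity computation is the classical one [9], also used in [1, Lemma 4.4]. The compactness argument takes the place of Lemmas 4.5–4.7 of [1].

## 5 Examples

These examples justify the three conventions of Sect. 1. In all of them the data are polynomials, $X=[0,1]$, $\|\cdot\|$ is Euclidean, $\lambda^k=0$, $\delta_{k,0}=\delta_{min}=1$ and $v=z+td$. Each run satisfies A1, A5 and the Lipschitz assumptions of [1].

*Example 5.1 (The step length cannot be arbitrary.)* Let $F=x$ and $f=(y-1)^2/2$, with no constraint $h$. Take $Y=[0,2]$, $\Delta=[0,1]$ and $\eta=1$. Then $C=(y-1-\gamma,\ \gamma y)$. Wherever $y+\gamma>0$, the kernel of $C'$ is the $x$-axis and $d_{tan}=(-x,0,0)$.

Start at $(1,1,0)$ and, instead of backtracking, use $t=4^{-k-1}$ at iteration $k$. Then $C(s^k)=0$ and $z^k=s^k$, so A6 holds, and each first trial is accepted by (9). But $x^k\ge1-\sum_{j\ge0}4^{-j-1}=2/3$, so the limit is not a weak AGP point.

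*Example 5.2 (A6 cannot be omitted.)* Let $F=y_1$, $f=0$ and $h=y_2-y_1^2$. Take $Y=[0,2]^2$, $\Delta=[-1,1]\times[0,1]^2$ and $\eta=1$. Let $\hat z$ be the point with $x=0$, $y=(1,1)$ and zero multipliers. It is a zero of $C$ and gives a global lower-level minimizer.

The direction $d=d_{tan}(\hat z)$ has $y$-component $-(1,2)/5$, and its other components vanish. Hence $h(\hat z+td)=-t^2/25\ne0$ for $t>0$. Start from any $s^0$ with $x^0=0$ and $C(s^0)\ne0$, and let Step 2 always return $\hat z$. Then $a>0$ at every iteration, so every iteration ends, by Sect. 3.1. Yet $d^k=d\ne0$ for all $k$.

*Example 5.3 (Global solutions at the iterates do not suffice.)* Let $F=x^2/2$, $f=(y^2-1)^2$ and $h=xy$. Take $Y=[0,2]$, $\Delta=[-1,1]\times[0,1]$ and $\eta=1/2$. At $z=(x,0,0,0)$ we have $C(z)=0$ and $d_{tan}(z)=(-x/2,0,0,0)$. The step $t=1$ satisfies (4) and is accepted by (9).

Starting from $(1,0,0,0)$, we obtain $s^k=z^k=(2^{-k},0,0,0)$, so A6 holds. For $x>0$ the only feasible lower-level point is $y=0$, so every $\bar y^k$ is a global minimizer. At $x=0$, however, $y=1$ is feasible and has a smaller value of $f$. The limit $(0,0)$ is not feasible for (1).

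## 6 Conclusions and future research

Under A1, A5 and A6, and with Armijo backtracking for the Cauchy step, convergence of the algorithm of [1] to weak AGP points follows from three short estimates. The actual reductions are summable. The predicted reduction dominates the tangent decrease. An iteration with a large tangent direction therefore produces a large actual reduction. Under G1 or G2 the limit points are strong AGP points.

Assumption A6 enters only in Lemma 4.2 and in the limit $z^k-s^k\to0$. These are the two places to examine in order to treat lower-level problems without strict complementarity, to which Theorem 4.6 does not apply.
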